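# Brownian Bandits with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler divides time among $d$ independent arms. Arm $i$ is a Markov process $B^i$ that moves only while it is pulled and pays at rate $r_i(B^i)$, with discount rate $\lambda$. The rewards are nonnegative Borel functions, and each arm played alone is assumed to have finite value. Mandelbaum and Vanderbei proposed that, for Brownian arms, every strategy which follows the leader among the Gittins indices is optimal. The general theory developed since then imposes a second condition, on the running minima of the indices.

We compute the exact loss of an arbitrary strategy when the arms are conservative Hunt processes. We deduce that a strategy is optimal if and only if it follows the leader and does not share time between two arms whose indices are certain to rise. If at most one arm violates Hunt's hypothesis (H), then following the leader is by itself necessary and sufficient. This covers Brownian arms of any dimension. For one-dimensional Brownian arms with bounded rewards we also prove that the value function is $C^{1,1}$. When these rewards are also continuous, we determine exactly when it is $C^2$.

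Key words: Gittins indices, Brownian motion, Hunt's hypothesis, optimal stopping, optimal switching

AMS 2020 Subject Classification: Primary 93E20, Secondary 60G40, 60J45, 60J65

## 1 Introduction.

The arms of our bandit are independent Hunt processes $B^1,\dots,B^d$, $d\ge2$, with Borel transition functions and infinite lifetimes. Brownian motions are the main example. Fix a starting point $x=(x_1,\dots,x_d)$ and let $\mathcal F^i$ be the usual augmentation of the filtration of $B^i$. For $s\in[0,\infty)^d$ put $\mathcal F_s=\mathcal F^1_{s_1}\vee\dots\vee\mathcal F^d_{s_d}$.

As in [Man87], a *switching strategy* is a process $T=(T_1,\dots,T_d)$ with nondecreasing coordinates such that

$$T(0)=0,\qquad \sum_iT_i(t)=t,\qquad \{T(t)\le s\}\in\mathcal F_s. \tag{1.1}$$

The state of arm $i$ at time $t$ is $X^i_t=B^i_{T_i(t)}$. Each $T_i$ is Lipschitz. We say that arm $i$ is *pulled* at $t$ if $T_i'(t)>0$, and that $T_i$ *increases* at $t$ if $T_i(t')>T_i(t)$ for all $t'>t$.

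Fix $\lambda>0$. Throughout, the rewards $r_i$ are nonnegative Borel functions with

$$V_i(z):=\mathbf E_z\int_0^\infty e^{-\lambda s}r_i(B^i_s)\,ds<\infty\quad\text{for all }z. \tag{1.2}$$

The return of a strategy and the value function are

$$J(x,T)=\sum_i\mathbf E_x\int_0^\infty e^{-\lambda t}r_i(X^i_t)\,dT_i(t),\qquad v(x)=\sup_TJ(x,T). \tag{1.3}$$

The index of arm $i$ and its lower envelope are

$$\Gamma_i(z)=\sup_{\tau>0}\frac{\mathbf E_z\int_0^\tau e^{-\lambda s}r_i(B^i_s)\,ds}{\mathbf E_z\int_0^\tau e^{-\lambda s}\,ds},\qquad \underline\Gamma_i(s)=\inf_{h\le s}\Gamma_i(B^i_h), \tag{1.4}$$

where $\tau$ ranges over stopping times of $B^i$, possibly infinite. A strategy *follows the leader* if almost surely, for almost every $t$, each arm $i$ pulled at $t$ satisfies $\Gamma_i(X^i_t)=\max_j\Gamma_j(X^j_t)$.

Diffusions with increasing rewards were treated by Karatzas [Kar84] and Mandelbaum [Man87]. For one-dimensional Brownian motions and all nonnegative rewards, Mandelbaum and Vanderbei [MV93, Theorem 1.5] set the goal of proving three things: some strategy follows the leader, every such strategy is optimal, and $v$ is given by (1.6) below. They considered monotone rewards and some unimodal ones.

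An optimal index strategy and the formula for $v$ were later obtained for very general arms by El Karoui and Karatzas [EKK94] and by Kaspi and Mandelbaum [KM98]. The result closest to ours is that of Bank and Küchler [BK07]. They show that a strategy is optimal if and only if it follows the leader and keeps each index at its running minimum whenever that arm is not being pulled exclusively.

These results do not decide whether following the leader suffices. For general arms it does not (Section 6), so general statements of that form, such as [BCW18, Theorem 4.1], must be read with a rule for ties. Two notions are needed to describe what happens.

A state $z$ of arm $i$ is *rising* if, $\mathbf P_z$-almost surely, $\Gamma_i(B^i_s)>\Gamma_i(z)$ for all sufficiently small $s>0$. A strategy *shares time between rising arms* $i\neq j$ if, with positive probability, there is a set of times of positive Lebesgue measure at which both arms are pulled and both are in rising states.

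An arm satisfies *Hunt's hypothesis* (H) if its semipolar sets are polar [BG68]. This holds for Brownian motion in any dimension, and for every Lévy process with a nondegenerate Gaussian part [HS12]. It also holds whenever each point is regular for itself, as for regular one-dimensional diffusions.

(1.5) **Theorem** *Let the arms be as above, and let the $r_i$ be nonnegative Borel functions satisfying (1.2).*

1. *A strategy is optimal if and only if it follows the leader and does not share time between rising arms.*
2. *If at most one arm violates (H), then a strategy is optimal if and only if it follows the leader.*
3. *There is an optimal strategy $T^*$ such that, almost surely, arm $i$ has the largest index at every time at which $T^*_i$ increases. For every strategy $T$ that follows the leader,*

$$v(x)=\mathbf E_x\int_0^\infty e^{-\lambda t}\max_j\underline\Gamma_j(T_j(t))\,dt. \tag{1.6}$$

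Parts 2 and 3 establish the whole statement proposed in [MV93] under (1.2), together with its converse and for a much larger class of arms. Without (1.2) that statement is false, and one exceptional arm cannot be increased to two.

Part 1 replaces the condition of [BK07] on the past of the indices by a condition on the present states and pulling rates, required only at almost every time. It shows, for instance, that a strategy which follows the leader and pulls one arm at a time is optimal whether or not (H) holds.

Part 3 and the necessity assertions are essentially contained in the works just cited, and we prove them for completeness. To our knowledge the sufficiency assertions are new. So are the exact loss formula behind them, Theorem (3.1), and the regularity results for Brownian arms, Theorems (7.1) and (8.1).

Section 2 attaches a random measure to each level of the index of a single arm. Section 3 multiplies these measures to compute the loss of a strategy, and Section 4 determines when the loss vanishes. Section 5 completes the proof of Theorem (1.5), and Section 6 gives the two counterexamples. Sections 7 and 8 concern the smoothness of $v$.

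## 2 A Single Arm.

In this section we drop the label $i$ and write $r$ for $r(B_s)$ inside integrals. For $y\ge0$ let

$$u(z,y)=\sup_\tau\mathbf E_z\int_0^\tau e^{-\lambda s}(r-y)\,ds,\qquad K_y=\{\Gamma\le y\}.$$

By Blumenthal's zero-one law, $K_y=\{u(\cdot,y)=0\}$. For a stopping time $\sigma$ let $D_\sigma=\inf\{s\ge\sigma:B_s\in K_y\}$, and put

$$\tau(y)=D_0,\qquad \xi(z,y)=\mathbf E_ze^{-\lambda\tau(y)},\qquad U^y_s=e^{-\lambda s}u(B_s,y),\qquad U^y_\infty=0.$$

We use the following standard facts about optimal stopping ([EK81], [ELM92]).

- The function $f_y=u(\cdot,y)-V+y/\lambda$ is the value of stopping with the bounded, finely continuous gain $(y/\lambda-V)^+$. It is Borel and $\lambda$-excessive.
- The Snell envelope of the continuous process $\int_0^se^{-\lambda h}(r(B_h)-y)\,dh$ exceeds that process by $U^y_s$.
- $D_\sigma$ is optimal among the stopping times that follow $\sigma$.

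In particular $U^y$ is right-continuous, so $\xi(z,y)<1$ exactly when $y<\Gamma(z)$. For stopping times $\sigma\le\sigma'$,

$$\mathbf E\int_\sigma^{\sigma'}e^{-\lambda s}(r-y)\,ds\ \le\ \mathbf E[U^y_\sigma-U^y_{\sigma'}]\ \le\ \mathbf E\int_\sigma^{\sigma'}e^{-\lambda s}(r-y)^+ds. \tag{2.1}$$

The first inequality is the supermartingale property of the envelope. For the second, split the integral over $[\sigma,D_\sigma]$ at $\sigma'$.

Let $\tau^+(y)=\inf\{s>0:B_s\in K_y\}$, let $P_h$ be the transition operator, and define

$$p(z,y)=\xi(z,y)-\mathbf E_ze^{-\lambda\tau^+(y)}=\xi(z,y)-\lim_{h\downarrow0}e^{-\lambda h}P_h\xi(\cdot,y)(z).$$

Thus $p(z,y)>0$ exactly when $z$ belongs to $K_y$ and is irregular for it. For fixed $y$ these points form a semipolar set [BG68, II.3.3].

(2.2) **Lemma**

1. *If stopping times $\sigma_n$ increase to $\sigma$ and $\mathbf EU^y_{\sigma_n}\to0$, then $U^y_\sigma=0$. For each $y$, almost surely, $\tau(y')\uparrow\tau(y)$ as $y'\downarrow y$.*
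2. *$\lambda f_\gamma=\int_0^\gamma\xi(\cdot,y)\,dy$ and $\lambda u(\cdot,\gamma)=\int_\gamma^\infty(1-\xi(\cdot,y))\,dy$.*
3. *$p(z,y)>0$ if and only if $y=\Gamma(z)$ and $z$ is rising.*

Proof. (1) By (2.1),

$$\mathbf EU^y_\sigma\le\mathbf EU^y_{\sigma_n}+y\,\mathbf E\int_{\sigma_n}^\sigma e^{-\lambda s}ds\to0.$$

Apply this to $\sigma_n=\tau(y_n)$ with $y_n\downarrow y$, for which $U^y_{\sigma_n}\le(y_n-y)/\lambda$.

(2) The function $u(z,\cdot)$ is convex and Lipschitz. Optimality of $\tau(y)$ makes $(\xi(z,y)-1)/\lambda$ a subgradient at $y$. Moreover $u(z,0)=V(z)$, and $u(z,y)\to0$ as $y\to\infty$ by (2.1) and (1.2). Integration gives both formulas.

(3) Since $f_\gamma$ is excessive, (2) gives $\int_0^\gamma p(z,y)\,dy=0$. So $z$ is regular for $K_y$ for almost every $y>\Gamma(z)$. The sets $K_y$ increase, so this holds for every $y>\Gamma(z)$. At $y=\Gamma(z)$, irregularity is the definition of a rising state. □

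Parts (1) and (2) are familiar; see [Whi80] and [EKK94]. They show that $\xi(z,\cdot)$ is a distribution function, which we extend by zero to $y<0$. They also give $\xi=1+\lambda\,\partial^+u/\partial y$, so $\xi$ and $p$ are jointly Borel.

We shall use the following *comparison principle*. Let $\alpha$ and $\beta$ be optional random measures on $[0,\infty)$ with integrable mass. If $\mathbf E\alpha[\sigma,\sigma')\le\mathbf E\beta[\sigma,\sigma')$ for all stopping times $\sigma\le\sigma'$, then $\alpha\le\beta$ almost surely. Indeed, finite disjoint unions of these intervals form an algebra generating the optional $\sigma$-field, and optional projection extends the inequality to all measurable sets.

(2.3) **Lemma** *There are optional random measures $A^y$ on $[0,\infty)$, with integrable mass and depending measurably on $y$, such that*

$$e^{-\lambda s}\xi(B_s,y)=N^y_s-A^y[0,s),$$

*where $N^y$ is the right-continuous martingale closed by $A^y[0,\infty)$. For each $y$, almost surely:*

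1. *$A^y\{s\}=e^{-\lambda s}p(B_s,y)$ for all $s$;*
2. *$A^y$ is carried by $\{s:B_s\in K_y\}$, and $A^y[0,s)=0$ if and only if $s\le\tau(y)$;*
3. *$A^y(ds)\ge\lambda e^{-\lambda s}1_{K_y}(B_s)\,ds$.*

Proof. Put $Z_s=e^{-\lambda s}\xi(B_s,y)$. The strong Markov property gives $Z_\sigma=\mathbf E[e^{-\lambda D_\sigma}\mid\mathcal F_\sigma]$, so $Z$ is a bounded optional strong supermartingale tending to zero.

If $\sigma_n\uparrow\sigma$, then $D=\lim D_{\sigma_n}$ lies in $[\sigma,D_\sigma]$, and $U^y_D=0$ by Lemma (2.2). Hence $D=D_\sigma$ and $\mathbf EZ_{\sigma_n}\to\mathbf EZ_\sigma$.

Mertens' decomposition [DM82, Appendix I] gives

$$Z_s=N_s-A'_s-\sum_{h<s}(Z_h-Z_{h+}),$$

with $N$ a uniformly integrable martingale and $A'$ predictable and increasing. The jump of $A'$ at a predictable time $\sigma$ has mean $\mathbf E[Z_{\sigma-}-Z_\sigma]$, which we have just shown to vanish. Thus $A'$ is continuous.

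The identity $Z_s-Z_{s+}=e^{-\lambda s}p(B_s,y)$ holds at stopping times by the strong Markov property, and hence identically by the section theorem. Adding these atoms to $dA'$ defines $A^y$ and proves (1). The atoms are explicit, and $A'$ is the compensator of a right-continuous supermartingale depending measurably on $y$. A version measurable in $y$ therefore exists [SY78].

For rational $q\geq0$ we have $\mathbf EA^y[q,D_q)=\mathbf E[Z_q-Z_{D_q}]=0$. By right-continuity of $U^y$, these intervals cover all but countably many of the times spent outside $K_y$. The remaining times carry no atom, by (1). This proves the first half of (2).

The stopping time $\eta=\sup\{s:A^y[0,s)=0\}$ is therefore at least $\tau(y)$. Also $\mathbf Ee^{-\lambda\tau(y)}=Z_0=\mathbf EZ_\eta\le\mathbf Ee^{-\lambda\eta}$. So $\eta=\tau(y)$.

Finally, every visit to $K_y$ during $[\sigma,\sigma')$ occurs in $[D_\sigma,D_{\sigma'})$. Hence

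$$\mathbf EA^y[\sigma,\sigma')=\mathbf E[e^{-\lambda D_\sigma}-e^{-\lambda D_{\sigma'}}]\ge\mathbf E\int_\sigma^{\sigma'}\lambda e^{-\lambda s}1_{K_y}(B_s)\,ds,$$

and the comparison principle gives (3). □

A single $A^y$ may have a singular part, such as a local time or an atom. Averaging over $y$ removes it. The bound used for this is a familiar one for Snell envelopes; compare [Jac93].

(2.4) **Lemma** *There is a measurable family of random measures $\mu_s$ on $[0,\infty)$ such that, almost surely,*

$$A^y(ds)\,dy=\lambda e^{-\lambda s}\mu_s(dy)\,ds.$$

*For almost every $s$, the measure $\mu_s$ is carried by $[\Gamma(B_s),\infty)$ and dominates Lebesgue measure there. Furthermore,*

$$\lim_{\gamma\to\infty}\mathbf E\int_0^\infty e^{-\lambda s}\,\bigl|\gamma-\mu_s[0,\gamma]-r(B_s)\bigr|\,ds=0. \tag{2.5}$$

Proof. Put $C^\gamma=\lambda^{-1}\int_0^\gamma A^y\,dy$. By Lemma (2.2),

$$\begin{aligned}\mathbf EC^\gamma[\sigma,\sigma')&=\mathbf E\bigl[e^{-\lambda\sigma}f_\gamma(B_\sigma)-e^{-\lambda\sigma'}f_\gamma(B_{\sigma'})\bigr]\\&=\mathbf E[U^\gamma_\sigma-U^\gamma_{\sigma'}]-\mathbf E\int_\sigma^{\sigma'}e^{-\lambda s}(r-\gamma)\,ds.\end{aligned} \tag{2.6}$$

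From (2.1) and the comparison principle we get $C^\gamma(ds)\le e^{-\lambda s}(\gamma-r)^+ds$. We may therefore disintegrate $\mathbf P(d\omega)A^y(ds)\,dy$ with respect to $\mathbf P(d\omega)\,\lambda e^{-\lambda s}ds$, which defines $\mu$. Its support and its lower bound come from parts (2) and (3) of Lemma (2.3).

The expression inside the absolute value in (2.5) is at least $-(r-\gamma)^+$. By (2.6), its expected discounted integral is $-u(B_0,\gamma)\le0$. The expectation in (2.5) is thus at most $2\,\mathbf E\int_0^\infty e^{-\lambda s}(r-\gamma)^+ds$, which tends to zero. □

## 3 The Loss of a Switching Strategy.

We return to $d$ arms and put

$$w(x)=\frac1\lambda\int_0^\infty\Bigl(1-\prod_i\xi_i(x_i,y)\Bigr)dy,\qquad F_i(x,y)=\prod_{j\ne i}\xi_j(x_j,y).$$

This is Whittle's expression for the value ([Whi80]; see also [MR90], [MV93]). By Lemma (2.2), $w(x)\le\sum_iV_i(x_i)<\infty$.

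Given a strategy $T$, let $q_i(t,y)=p_i(X^i_t,y)$ if $T_i$ increases at $t$, and let $q_i(t,y)=0$ otherwise. Define

$$Q(t,y)=\prod_j\xi_j(X^j_t,y)\,\Bigl[\sum_iq_i(t,y)-1+\prod_i\bigl(1-q_i(t,y)\bigr)\Bigr].$$

The bracket is the mean of $(n-1)^+$, where $n$ counts the successes in independent trials with probabilities $q_i$. It is nonnegative, and it is positive exactly when two of the $q_i$ are positive.

(3.1) **Theorem** *For every strategy $T$ we have $w(x)-J(x,T)=\Lambda_1+\Lambda_2$, where*

$$\Lambda_1=\sum_i\mathbf E_x\int_0^\infty e^{-\lambda t}\int\bigl(1-F_i(X_t,y)\bigr)\,\mu^i_{T_i(t)}(dy)\,dT_i(t),$$

$$\Lambda_2=\frac1\lambda\int_0^\infty\mathbf E_x\sum_{t\ge0}e^{-\lambda t}Q(t,y)\,dy.$$

The first term charges for pulling an arm that does not lead. Sums over index levels play a similar role in discrete-time suboptimality bounds; see [GW00]. The second term charges for letting two indices rise from the same level at the same instant.

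Proof. *Step 1: products of martingales.* Let $\mathcal G_t$ be the right-continuous regularization of the filtration

$$\mathcal G_t^0=\{H:H\cap\{T(t)\le s\}\in\mathcal F_s\text{ for all }s\}.$$

Let $N^j$, $j\in I$, be uniformly integrable right-continuous martingales of distinct arms. We claim that

$$\prod_{j\in I}N^j_{T_j(t)}=\mathbf E\Bigl[\prod_{j\in I}N^j_\infty\Bigm|\mathcal G_t\Bigr]. \tag{3.2}$$

By independence, $\prod N^j_{s_j}=\mathbf E[\prod N^j_\infty\mid\mathcal F_s]$ for deterministic $s$. Round $T(t)$ up to a dyadic lattice and sum over its possible values. Uniform integrability and right-continuity allow us to remove the rounding. This gives (3.2) for $\mathcal G^0_t$, and right-continuity in $t$ gives it for $\mathcal G_t$.

*Step 2: change of clock.* Define $\mathcal G$-optional measures $\nu^y_i$ by

$$\nu^y_i[0,t)=A^y_i[0,T_i(t)).$$

Then $\nu_i^y$ is the image of $A^y_i$, restricted to $[0,T_i(\infty))$, under $\rho_i(s)=\inf\{t:T_i(t)>s\}$. The same map sends Lebesgue measure to $dT_i$, and $T_i(\rho_i(s))=s$.

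Lemma (2.3) gives $\nu^y_i\{t\}=e^{-\lambda T_i(t)}q_i(t,y)$. Lemma (2.4) gives, almost surely and for all Borel $\phi\ge0$,

$$\int_0^\infty\!\!\int e^{\lambda T_i(t)}\phi(t,y)\,\nu^y_i(dt)\,dy=\lambda\int_0^\infty\!\!\int\phi(t,y)\,\mu^i_{T_i(t)}(dy)\,dT_i(t). \tag{3.3}$$

*Step 3: the product rule.* Fix $y$, omit it from the notation, and let

$$R_i(t)=A_i[T_i(t),\infty)=A_i[0,\infty)-\nu_i[0,t).$$

Expand $\prod_{j\in I}R_j(t)$ using the last expression. The factors $\nu_j[0,t)$ are optional, and (3.2) applies to the products of the total masses. So the optional projection of $\prod_{j\in I}R_j(t)$ is

$$\prod_{j\in I}\bigl(N^j_{T_j(t)}-\nu_j[0,t)\bigr)=\prod_{j\in I}e^{-\lambda T_j(t)}\xi_j(X^j_t,y), \tag{3.4}$$

where the $N^j$ are now the martingales of Lemma (2.3).

At least one $T_i(t)$ tends to infinity, so $\prod_iR_i(t)\to0$. The product rule for left-continuous monotone functions therefore reads

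$$\prod_iR_i(0)=\sum_i\int\prod_{j\ne i}R_j\,d\nu_i-\sum_{|I|\ge2}(-1)^{|I|}\sum_t\prod_{i\in I}\nu_i\{t\}\prod_{j\notin I}R_j(t).$$

Each of these finitely many terms is bounded by $\prod_iA_i[0,\infty)$, which is integrable by independence. The integrating measures are optional, so after taking expectations we may replace each product of the $R_j$ by (3.4). Since $q_i>0$ forces $\xi_i=1$, we obtain

$$\prod_i\xi_i(x_i,y)=\sum_i\mathbf E\int e^{-\lambda(t-T_i(t))}F_i(X_t,y)\,\nu^y_i(dt)-\mathbf E\sum_te^{-\lambda t}Q(t,y).$$

*Step 4: integration over the levels.* Integrate over $0\le y\le\gamma$, divide by $\lambda$, and apply (3.3). Subtract the result from

$$\frac\gamma\lambda=\sum_i\mathbf E\int_0^\infty e^{-\lambda t}\gamma\,dT_i(t).$$

This yields

$$\frac1\lambda\int_0^\gamma\Bigl(1-\prod_i\xi_i(x_i,y)\Bigr)dy=\sum_i\mathbf E\int_0^\infty e^{-\lambda t}\bigl(\gamma-\mu^i_{T_i(t)}[0,\gamma]\bigr)dT_i(t)+\Lambda_1^\gamma+\Lambda_2^\gamma,$$

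where $\Lambda^\gamma_k$ is $\Lambda_k$ with $y$ restricted to $[0,\gamma]$. Let $\gamma\to\infty$. Because $e^{-\lambda t}\le e^{-\lambda T_i(t)}$, the sum converges to $J(x,T)$ by (2.5). The other terms converge monotonically. □

## 4 Strategies Without Loss.

Two observations will be used repeatedly. First, a Lebesgue-null set of values of $T_i$ is attained only on a $dT_i$-null set of times. Second, the Markov property and Fubini's theorem show that almost surely, for almost every $s$,

$$B^i_s\text{ rising}\quad\Longrightarrow\quad\Gamma_i(B^i_{s'})>\Gamma_i(B^i_s)\text{ for all }s'\text{ in some interval }(s,s+\delta). \tag{4.1}$$

(4.2) **Lemma** *$\Lambda_1=0$ if and only if $T$ follows the leader. In that case, for almost every $y$, almost surely, each $\nu^y_i$ is carried by $\{t:F_i(X_t,y)=1\}$.*

Proof. We have $F_i(X_t,y)<1$ exactly when $y<\max_{j\ne i}\Gamma_j(X^j_t)$. By Lemma (2.4), for $dT_i$-almost every $t$, the measure $\mu^i_{T_i(t)}$ charges this range of $y$ exactly when $\Gamma_i(X^i_t)<\max_{j\ne i}\Gamma_j(X^j_t)$. This proves the equivalence. The last assertion follows from (3.3). □

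(4.3) **Lemma** *Suppose that, for each pair $i\ne j$, either one of the two arms satisfies (H) or $T$ does not share time between rising arms $i$ and $j$. Then $\Lambda_2=0$.*

Proof. It is enough to show that each random measure

$$\pi_{ij}(H)=\int_0^\infty\sum_{t\in H}q_i(t,y)\,q_j(t,y)\,dy,\qquad H\subset[0,\infty),$$

vanishes almost surely.

Suppose that arm $i$ satisfies (H), and let $y\ne\Gamma_i(x_i)$. The set $\{p_i(\cdot,y)>0\}$ is semipolar, hence polar. By Lemma (2.2) it does not contain $x_i$. So almost surely $q_i(t,y)=0$ for all $t$, and $\pi_{ij}=0$ by Fubini's theorem.

For arbitrary arms we have $q_iq_j\le e^{\lambda T_i(t)}\nu^y_i\{t\}$. By (3.3), $\pi_{ij}$ vanishes on $dT_i$-null sets. By symmetry it also vanishes on $dT_j$-null sets. It is therefore carried by the times at which both arms are pulled, and it does not charge Lebesgue-null sets. By Lemma (2.2) it is also carried by the times at which both states are rising. Hence $\pi_{ij}=0$ under the second alternative. □

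(4.4) **Lemma** *If $\Lambda_1=\Lambda_2=0$, then $T$ does not share time between rising arms.*

Proof. Fix $i\ne j$. For almost every $y$, almost surely, the conclusion of Lemma (4.2) holds and $Q(\cdot,y)\equiv0$. Fix such a $y$. At an atom of $\nu_i$ we then have $\xi_k(X^k_t,y)=1$ for every $k$. Since $Q=0$, the measures $\nu_i$ and $\nu_j$ have no common atom.

Put

$$Y_k(t)=e^{-\lambda T_k(t)}-R_k(t),\qquad h_k(t)=e^{-\lambda T_k(t)}\bigl(1-\xi_k(X^k_t,y)\bigr)\ge0.$$

By (3.4), the optional projections of $Y_k$ and $Y_iY_j$ are $h_k$ and $h_ih_j$. We have $dY_k\le d\nu_k$ and, as there are no common atoms, $d(Y_iY_j)=Y_j\,dY_i+Y_i\,dY_j$. For $t<t'$ it follows that

$$\mathbf E[h_ih_j(t')\mid\mathcal G_t]-h_ih_j(t)\le\mathbf E\Bigl[\int_{[t,t')}(h_j\,d\nu_i+h_i\,d\nu_j)\Bigm|\mathcal G_t\Bigr]=0,$$

the equality coming from Lemma (4.2).

Thus $h_ih_j$ is a nonnegative supermartingale. It vanishes exactly when $g_t:=\Gamma_i(X^i_t)\wedge\Gamma_j(X^j_t)\le y$. Letting $y$ run through a countable dense set, we get $g_{t'}\le g_t$ almost surely for each pair $t<t'$. By Fubini's theorem, almost surely this inequality holds for almost every such pair.

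By (4.1), however, at almost every $t$ at which both arms are pulled and rising, we have $g_{t'}>g_t$ for all $t'$ slightly larger than $t$. These times $t$ must form a null set. □

## 5 Construction of an Optimal Strategy.

We use the priority construction of [Man87], [EKK94] and [KM98]: the lower envelopes are brought down together, and ties are resolved by the labels of the arms.

Since $U^y$ is right-continuous for every rational $y$, each path $s\mapsto\Gamma_j(B^j_s)$ is lower semicontinuous from the right. Hence $\underline\Gamma_j$ is right-continuous. For real $y$ let

$$\theta_j(y)=\inf\{s:\underline\Gamma_j(s)\le y\},\qquad S(y)=\sum_j\theta_j(y),\qquad m(t)=\inf\{y:S(y)\le t\}.$$

These functions are nonincreasing and right-continuous, and

$$\underline\Gamma_j(s)>y\iff s<\theta_j(y),\qquad m(t)>y\iff t<S(y).$$

Also $\theta_j(y-)=\inf\{s:\Gamma_j(B^j_s)<y\}$.

For $y'>y\geq0$ we have $\tau_j(y')\le\theta_j(y)\le\tau_j(y)$. So Lemma (2.2) gives $\theta_j(y)=\tau_j(y)$ almost surely for each fixed $y\geq0$. Since $\xi_j(x_j,y)\to1$ as $y\to\infty$, the level $m(t)$ is finite for $t>0$. It satisfies $S(m(t))\le t\le S(m(t)-)$.

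Call $y$ a *flat* of arm $j$ if $\theta_j(y)<\theta_j(y-)$. A fixed $y$ has positive probability of being a flat only if it lies in the countable set $\mathcal A_j$ of discontinuities of $\xi_j(x_j,\cdot)$. Every path has only countably many flats. By independence, almost surely every flat common to arms $i\neq j$ belongs to $\mathcal A_i\cap\mathcal A_j$.

Set $T^*(0)=0$. For $t>0$ and $m=m(t)$, start from the vector $\theta(m)$ and distribute the remaining time $t-S(m)$ as follows. Give it to arm 1 until its clock reaches $\theta_1(m-)$, then to arm 2 until its clock reaches $\theta_2(m-)$, and so on. Call the result $T^*(t)$.

(5.1) **Lemma** *$T^*$ is a strategy. Almost surely, arm $i$ has the largest index whenever $T_i^*$ increases. Moreover $T^*$ does not share time between rising arms.*

Proof. The coordinates of $T^*$ are nondecreasing and add up to $t$. To check the last condition in (1.1), consider the concave function

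$$\Phi(a)=\sum_j\int_0^{a_j}\arctan\underline\Gamma_j(h)\,dh$$

on the simplex $\{a\ge0:\sum_j a_j=t\}$. Its maximizers are the points with $\theta(m)\le a\le\theta(m-)$, and $T^*(t)$ is the lexicographically largest of them. By concavity, a point has this property as soon as it has it within some neighborhood.

Consequently the event $\{T^*(t)\le s\}$ is unchanged if each $\underline\Gamma_j$ is frozen at time $s_j+\epsilon$. It thus belongs to $\mathcal F_{s+(\epsilon,\dots,\epsilon)}$ for all $\epsilon>0$. The family $\mathcal F_s$ is right-continuous, by the identity for deterministic $s$ used to prove (3.2). Hence (1.1) holds.

Suppose that $T^*_i$ increases at $t$. For every $t'>t$ we have $T^*_i(t)<\theta_i(m(t')-)$, and so $\Gamma_i(X^i_t)\ge m(t')$. Letting $t'\downarrow t$ gives $\Gamma_i(X^i_t)\ge m(t)$. This settles $t=0$, because $m(0)=\max_j\Gamma_j(x_j)$.

For $t>0$ and $j\ne i$, we show that $\Gamma_j(X^j_t)\le m=m(t)$. If $T^*_j(t)=\theta_j(m-)$, this follows from lower semicontinuity from the right. Otherwise $t<S(m-)$, and the only arm that moves just after $t$ is the first one whose flat at $m$ is unfinished. That arm is $i$. So $m$ is a flat of both $i$ and $j$, and $T^*_j(t)=\theta_j(m)$. Then $m\in\mathcal A_j$, whence $\theta_j(m)=\tau_j(m)$ and again $\Gamma_j(X^j_t)\le m$.

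Finally, suppose that two arms are pulled at $t>0$. Then $t=S(m-)$ and $T^*(t)=\theta(m-)$. A pulled arm $i$ has $\Gamma_i(X^i_t)\ge m$, yet its index takes values below $m$ arbitrarily soon after $\theta_i(m-)$. By (4.1), its state is not rising for almost every such $t$. □

Proof of Theorem (1.5). Theorem (3.1) gives $J\le w$. By Lemmas (5.1), (4.2) and (4.3), equality holds for $T^*$. So $v=w$, the strategy $T^*$ is optimal, and a strategy is optimal exactly when $\Lambda_1=\Lambda_2=0$. Parts 1 and 2 now follow from the three lemmas of Section 4.

It remains to prove (1.6). Let $T$ follow the leader, and let $y$ be a level at which the conclusion of Lemma (4.2) holds. If $T_j(t)<\tau_j(y)$ for some $j$, then $\Gamma_j(X^j)>y$ on $[0,t]$. For $i\ne j$ it follows that $\nu^y_i[0,t)=0$, and Lemma (2.3) gives $T_i(t)\le\tau_i(y)$. Summing over the arms, we get $t<S(y)$. Conversely, $t<S(y)$ forces $T_j(t)<\tau_j(y)$ for some $j$.

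Thus $\max_j\underline\Gamma_j(T_j(t))>y$ if and only if $m(t)>y$. A countable dense set of such levels shows that this maximum equals $m(t)$. Finally,

$$\mathbf E\int_0^\infty e^{-\lambda t}m(t)\,dt=\frac1\lambda\int_0^\infty\bigl(1-\mathbf Ee^{-\lambda S(y)}\bigr)dy=w(x).\qquad\square$$

## 6 Two Counterexamples.

In both examples $d=2$, $\lambda=1$, $x=(0,0)$ and $T(t)=(t/2,t/2)$.

**Two Arms Violating (H).** Let each arm be uniform motion to the right on $[0,\infty)$, with $r_i(z)=z$. Then $\Gamma_i(z)=z+1$ and every state is rising. The strategy $T$ keeps the indices equal, so it follows the leader. It earns $1/2$, whereas $v(x)=1$.

Theorem (3.1) accounts for the difference. Both arms leave level $y>1$ at time $2(y-1)$, so

$$\Lambda_2=\int_1^\infty e^{-2(y-1)}dy=\tfrac12.$$

**Two Brownian Arms Violating (1.2).** Let the arms be standard Brownian motions with $r_i(z)=e^{3z/2}$. Since $\mathbf E_0r_i(B^i_s)=e^{9s/8}$, both $V_i$ and $\Gamma_i$ are identically infinite. Every strategy follows the leader, and $v(x)=\infty$. But $T$ earns only $\int_0^\infty e^{-t}e^{9t/16}dt<\infty$.

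## 7 Bounded Rewards.

From now on $B^i$ is a standard Brownian motion in $\mathbb R^{n_i}$, and $0\le r_i\le c$. Then $\Gamma_i\le c$, and $F_i(x,\cdot)$ is the distribution function of a probability measure on $[0,c]$. Write $L_i=\frac12\Delta_{x_i}-\lambda$ and

$$G_i(x)=\int_{(\Gamma_i(x_i),\,c]}\bigl(y-r_i(x_i)\bigr)F_i(x,dy).$$

By $C^{1,1}$ we mean the class of functions with a globally Lipschitz gradient.

(7.1) **Theorem** *Let the arms be Brownian motions with bounded nonnegative Borel rewards.*

1. *For every strategy $T$,*
$$v(x)-J(x,T)=\sum_i\mathbf E_x\int_0^\infty e^{-\lambda t}G_i(X_t)\,dT_i(t).$$
2. *The function $v$ belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$. Almost everywhere, $L_iv+r_i=-G_i$ and $\max_i\{L_iv+r_i\}=0$.*
3. *If every $V_i$ is $C^{1,1}$, then so is $v$. The hypothesis holds for arm $i$ if $n_i=1$ or if $r_i$ is uniformly Hölder continuous.*

Proof. Consider first one arm, and write $u=u(\cdot,\gamma)$. By (2.1),

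$$|u-e^{-\lambda h}P_hu|\le(c+\gamma)h.$$

So $u$ is continuous and the distribution $Lu$ is bounded by $c+\gamma$. Hence $u\in W^{2,p}_{\rm loc}$, and $u$ is Lipschitz uniformly in $\gamma\le c$.

Optimality of $\tau(\gamma)$ makes $f_\gamma$ $\lambda$-harmonic on the open set $\{\Gamma>\gamma\}$, so $Lu=\gamma-r$ there. On $\{u=0\}$ the second derivatives of $u$ vanish almost everywhere. Therefore

$$Lf_\gamma=Lu+r-\gamma=-(\gamma-r)1_{\{\Gamma\le\gamma\}}=-(\gamma-r)1_{\{\Gamma<\gamma\}}\quad\text{a.e.} \tag{7.2}$$

For $\gamma>0$, the last form follows from the preceding one by letting $\gamma'\uparrow\gamma$ in the sense of distributions. For $\gamma=0$ it follows from $f_0=0$.

In particular $r=\gamma$ almost everywhere on $\{\Gamma=\gamma\}$. Since $Lf_\gamma\le0$ for every rational $\gamma\geq0$, we also have $r\le\Gamma$ almost everywhere.

(1) By (7.2), the bounded continuous function $f_\gamma$ is the $\lambda$-potential of $(\gamma-r)1_{K_\gamma}$. From (2.6) and the comparison principle, for almost every $s$,

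$$\mu_s[0,\gamma]=(\gamma-r(B_s))\,1_{\{\Gamma(B_s)\le\gamma\}}.$$

This holds first for rational $\gamma$, and then for all $\gamma$ by right-continuity. By Fubini's theorem the inner integral in $\Lambda_1$ equals

$$\int\mu^i_{T_i(t)}[0,y)\,F_i(X_t,dy)=G_i(X_t).$$

Lemma (4.3) gives $\Lambda_2=0$.

(2) As in [MV93], Fubini's theorem and Lemma (2.2) turn $v=w$ into

$$v(x)=\int_{[0,c]}\Bigl(u_i(x_i,y)+\frac y\lambda\Bigr)F_i(x,dy).$$

The measure does not depend on $x_i$. It follows that $v$ is Lipschitz and, by (7.2), that $L_iv+r_i=-G_i$ as distributions. Thus $\Delta v$ is bounded and $v\in W^{2,p}_{\rm loc}$. Each $G_i$ is nonnegative almost everywhere, and it vanishes wherever arm $i$ leads.

(3) We use the semiconvexity argument familiar from [Kry80]. Write $B^i=x_i+W^i$, so that the class of strategies does not depend on $x$. By (3.2),

$$e^{-\lambda T_i(t)}V_i(X^i_t)+\int_0^te^{-\lambda T_i}r_i(X^i)\,dT_i$$

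is a bounded martingale. Integration by parts against $e^{-\lambda(t-T_i(t))}$ gives

$$J(x,T)=\sum_i\Bigl[V_i(x_i)-\lambda\,\mathbf E\int_0^\infty e^{-\lambda t}V_i\bigl(x_i+W^i_{T_i(t)}\bigr)\,d\bigl(t-T_i(t)\bigr)\Bigr].$$

Let $\kappa$ bound the operator norms of the Hessians of the $V_i$. Then $J(x,T)+\kappa|x|^2$ is convex in $x$ for every $T$, and hence so is $v(x)+\kappa|x|^2$. The Hessian of this last function is nonnegative, and its trace is bounded by (2). So the Hessian is bounded.

If $n_i=1$, then $V_i''=2(\lambda V_i-r_i)$ is bounded. For Hölder rewards, the Schauder estimates bound the Hessian of $V_i$. □

## 8 Continuous Rewards.

We now take one-dimensional Brownian arms with bounded continuous nonnegative rewards, which is the setting of [MV93]. Local minima below need not be strict.

(8.1) **Theorem** *In this setting every $\Gamma_i$ is continuous. The value function fails to be $C^2$ if and only if there are arms $i\ne j$ and a level $y$ such that*

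1. *every $\Gamma_k$ takes some value at most $y$;*
2. *$\Gamma_j$ has a local minimum with value $y$;*
3. *$\Gamma_i(z)=y>r_i(z)$ at some point $z$ that is not a local minimum of $\Gamma_i$.*

Proof. *Continuity of the index.* Consider one arm. Short deterministic times in (1.4) show that $\Gamma\ge r$. Each $K_y$ is closed, so $\Gamma$ is lower semicontinuous. By (7.2), $u=u(\cdot,y)$ is $C^{1,1}$ and

$$u''=2(\lambda u+y-r)1_{\{u>0\}}\quad\text{a.e.}$$

Hence $u$ is convex on any interval where $r<y$, and

$$r<y\text{ on an interval }I\quad\Longrightarrow\quad K_y\cap I\text{ is an interval or is empty.} \tag{8.2}$$

Let $y>y'=\Gamma(z)$, and suppose that $z$ is not interior to $K_y$. By (8.2), $u(\cdot,y)>0$ immediately to one side of $z$. The same is true of $u(\cdot,y')\ge u(\cdot,y)$. Both functions vanish at $z$ together with their first derivatives. On that side, therefore,

$$u(z+h,y)=(y-r(z))h^2+o(h^2),\qquad u(z+h,y')=(y'-r(z))h^2+o(h^2).$$

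This contradicts $u(\cdot,y')\ge u(\cdot,y)$. So $\Gamma$ is also upper semicontinuous.

*Reduction to one term.* The strong Markov property gives

$$\xi(z',y)\ge e^{-\sqrt{2\lambda}|z-z'|}\xi(z,y),$$

so $\xi(\cdot,y)$ is Lipschitz with constant $\sqrt{2\lambda}$. It is smooth near $z$ unless $y=\Gamma(z)$. By dominated convergence in the formula for $w$, the first derivatives and the mixed second derivatives of $v$ exist and are continuous.

By Theorem (7.1), $v$ is thus $C^2$ exactly when every $G_i$ agrees almost everywhere with a continuous function. Now

$$G_i(x)=(\Gamma_i-r_i)(x_i)-\Psi_i(x)+\int_{\Gamma_i(x_i)}^c\bigl(1-F_i(x,y)\bigr)dy,$$

where

$$\Psi_i(x)=(\Gamma_i-r_i)(x_i)\,F_i\bigl(x,\Gamma_i(x_i)\bigr).$$

Only $\Psi_i$ can be discontinuous.

*Discontinuities of $\Psi_i$.* Fix $x$ and put $y=\Gamma_i(x_i)$. The function $F_i$ is Lipschitz in $x$ uniformly in the level, and is right-continuous in the level. As $x'\to x$, the value $\Psi_i(x')$ therefore tends to $\Psi_i(x)$ along $\{\Gamma_i(x_i')\ge y\}$. Along $\{\Gamma_i(x_i')<y\}$ it tends to $(y-r_i(x_i))F_i(x,y-)$. So $\Psi_i$ is discontinuous at $x$ exactly when condition 3 holds at $z=x_i$ and $F_i(x,\cdot)$ jumps at $y$.

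Such a discontinuity cannot be removed by a change on a null set. To see this, it suffices to show that the open set $\{\Gamma_i>y\}$ accumulates at $z$, as $\{\Gamma_i<y\}$ does. Otherwise $\Gamma_i\le y$ on an interval $I$ around $z$ with $\sup_Ir_i<y$. Since $r_i=y$ almost everywhere on $\{\Gamma_i=y\}$, there are points of $I$ on both sides of $z$ where $\Gamma_i<y$. Applying (8.2) at a level slightly below $y$ gives $\Gamma_i(z)<y$, a contradiction.

*Jumps of $F_i$.* The product $F_i(x,\cdot)$ jumps at $y$ exactly when all its factors are positive at $y$ and at least one of them jumps. The factor $\xi_k(x_k,y)$ is positive exactly when $\{\Gamma_k\le y\}$ is nonempty. This gives condition 1.

The left limit $\xi_j(x_j,y-)$ is the Laplace transform of the entry time into $\{\Gamma_j<y\}$. In one dimension this time almost surely equals the entry time into the closure of that set. A jump therefore occurs for some $x_j$ exactly when this closure is smaller than $\{\Gamma_j\le y\}$. This is condition 2. □

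In particular, $v$ is a classical solution of the Hamilton-Jacobi-Bellman equation whenever no index has a local minimum.

On the other hand, part 3 of Theorem (7.1) cannot be raised to $C^2$, even for analytic rewards. Take $d=2$ and

$$r_1(z)=1+\tanh z,\qquad r_2(z)=\frac{z^2}{1+z^2}.$$

The formula for increasing rewards ([Kar84]; [MV93, (7.4)]) gives

$$\Gamma_1(z)=\sqrt{2\lambda}\int_0^\infty e^{-\sqrt{2\lambda}\,h}r_1(z+h)\,dh.$$

This function increases strictly from 0 to 2 and exceeds $r_1$ everywhere. The index $\Gamma_2$ is continuous and satisfies $r_2\vee\lambda V_2\le\Gamma_2\le1$, so it attains a minimum $y\in(0,1]$. All three conditions of Theorem (8.1) hold, and $v$ is not $C^2$.

This pair satisfies the hypotheses of [MV93, Theorem 5.1], so the $C^2$ assertion made there needs the restriction supplied by Theorem (8.1). The optimality of following the leader is unaffected, since the proof of Theorem (1.5) uses no smoothness of $v$.

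## References

[BCW18] W. Bao, X. Cai, and X. Wu. A general framework of multi-armed bandit processes by arm switch restrictions. arXiv:1808.06314, 2018.

[BG68] R.M. Blumenthal and R.K. Getoor. *Markov Processes and Potential Theory.* Academic Press, 1968.

[BK07] P. Bank and C. Küchler. On Gittins' index theorem in continuous time. *Stoch. Proc. Appl.*, 117:1357–1371, 2007.

[DM82] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B.* North-Holland, 1982.

[EK81] N. El Karoui. Les aspects probabilistes du contrôle stochastique. *Lecture Notes in Math.*, 876:73–238. Springer, 1981.

[EKK94] N. El Karoui and I. Karatzas. Dynamic allocation problems in continuous time. *Ann. Appl. Prob.*, 4:255–286, 1994.

[ELM92] N. El Karoui, J.-P. Lepeltier, and A. Millet. A probabilistic approach to the reduite in optimal stopping. *Probab. Math. Statist.*, 13:97–121, 1992.

[GW00] K.D. Glazebrook and D.J. Wilkinson. Index-based policies for discounted multi-armed bandits on parallel machines. *Ann. Appl. Prob.*, 10:877–896, 2000.

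[HS12] Z.-C. Hu and W. Sun. Hunt's hypothesis (H) and Getoor's conjecture for Lévy processes. *Stoch. Proc. Appl.*, 122:2319–2328, 2012.

[Jac93] S.D. Jacka. Local times, optimal stopping and semimartingales. *Ann. Prob.*, 21:329–339, 1993.

[Kar84] I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Prob.*, 12:173–192, 1984.

[KM98] H. Kaspi and A. Mandelbaum. Multi-armed bandits in discrete and continuous time. *Ann. Appl. Prob.*, 8:1270–1290, 1998.

[Kry80] N.V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

[Man87] A. Mandelbaum. Continuous multi-armed bandits and multi-parameter processes. *Ann. Prob.*, 15:1527–1556, 1987.

[MR90] J.-L. Menaldi and M. Robin. On the optimal reward function of the continuous time multiarmed bandit problem. *SIAM J. Control Optim.*, 28:97–112, 1990.

[MV93] A. Mandelbaum and R.J. Vanderbei. Brownian bandits. DIMACS Technical Report 93-74, 1993.

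[SY78] C. Stricker and M. Yor. Calcul stochastique dépendant d'un paramètre. *Z. Wahrsch. Verw. Gebiete*, 45:109–133, 1978.

[Whi80] P. Whittle. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B*, 42:143–149, 1980.
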